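# A short proof of support recovery by block orthogonal matching pursuit under complete perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Zhang, Qiu, Li and Leng proved that block orthogonal matching pursuit (BOMP) recovers the support of a block $K$-sparse signal when both the matrix and the observations are perturbed, provided that
$$(1+\delta_{K+1})(1+\epsilon_A^{(K+1)})^2-1<\frac1{\sqrt{K+1}}$$
and the nonzero blocks exceed an explicit threshold. We give a short, self-contained proof with the same constants, for complex data and arbitrary block sizes. The errors in the correlations on and off the support are orthogonal parts of one vector, so one application of the Cauchy–Schwarz inequality controls both. The resulting estimate gives correct selection and excludes early stopping at the same time. It also yields their theorem for $\ell_2/\ell_\infty$ bounded noise under a weaker hypothesis.

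**Keywords:** Compressed sensing, block sparsity, complete perturbation, block-restricted isometry property, block orthogonal matching pursuit

**MSC 2010:** 94A12, 47A55

## 1 Introduction

Compressed sensing [1, 3] studies the reconstruction of a sparse vector $x\in\mathbb C^m$ from a few noisy observations $\hat y=Ax+v$, where $A\in\mathbb C^{n\times m}$. In the completely perturbed model of Herman and Strohmer [7], the decoder knows only an approximation $\hat A=A+E$ of the matrix. From its point of view,
$$\hat y=\hat Ax+e,\tag{1.1}$$
where $e=v-Ex$ is the total noise.

Many signals have their nonzero entries in clusters. Divide $x$ into blocks $x[1],\dots,x[N]$ of arbitrary sizes, and divide the columns of each matrix in the same way. The signal is block $K$-sparse if $\operatorname{supp}(x)=\{i: x[i]\ne0\}$ has at most $K$ elements. The BOMP algorithm [4] looks for this set one index at a time. For blocks of size one, it is orthogonal matching pursuit (OMP).

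**Algorithm 1 (BOMP).** Start with $k=0$, $\Lambda_0=\emptyset$, $x^0=0$ and $r^0=\hat y$. While the stopping criterion is not met:

1. Choose any $i$ maximizing $\|\hat A[i]^*r^k\|_2$, and put $\Lambda_{k+1}=\Lambda_k\cup\{i\}$.
2. Let $x^{k+1}$ minimize $\|\hat y-\hat Az\|_2$ subject to $\operatorname{supp}(z)\subseteq\Lambda_{k+1}$.
3. Put $r^{k+1}=\hat y-\hat Ax^{k+1}$, and increase $k$ by one.

Return $\Lambda_k$ and $x^k$.

Recovery guarantees are usually expressed through the restricted isometry constant $\delta_{K+1}$. For noiseless OMP, Davenport and Wakin [2] showed that $\delta_{K+1}<1/(3\sqrt K)$ suffices. Mo and Shen [12] and Wang and Shim [13] relaxed the bound to $1/(\sqrt K+1)$. Mo [11] reached the sharp value $1/\sqrt{K+1}$ by a polarization identity with a tuned parameter. Wen et al. extended his method to noisy data [15] and to blocks [14]. Liu, Fang and Liu [9] lowered the required signal magnitude for OMP, and Li and Wen [8] did so for BOMP. Liu, Zhang, Qiu, Li and Leng [10] then treated model (1.1) over $\mathbb C$, using block Schur complements.

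The shortest earlier proof known to us that reaches the constants of [10] is that of Li and Wen [8], for real data and $E=0$. It uses a parametrized polarization identity with noise terms, an imported isometry estimate for projected matrices, an optimization over the parameter, a monotonicity argument, and a separate analysis of stopping. The proof below needs none of these steps.

Our contributions are as follows. Firstly, we reprove the main theorem [10, Theorem 3.1] at full strength, using only elementary linear algebra. Secondly, we obtain [10, Theorem 3.3] from the same estimate and remove a term of order $\sqrt K$ from its magnitude condition. Finally, we derive the remaining two theorems of [10] in a few lines each.

Several ingredients are borrowed. The splitting of the noise in (2.3) is taken from [8, 10], which build on [9]. Writing the residual through a vector supported on the true support is customary; see [13, 17]. Inequality (2.2) is standard [2, Lemma 4.1], and combining disjoint parts of its left side by Cauchy–Schwarz is familiar from Foucart's analysis of hard thresholding pursuit [6]. Estimates of the type in Lemma 2.3 occur in [8, 10, 14, 15]. What we have not found in earlier work is the direct derivation (A.2)–(A.3) of the sharp estimate, and its use for the stopping rule.

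Section 2 fixes notation and states two lemmas. Section 3 contains the theorems, Section 4 discusses sharpness, and Section 5 concludes. The lemmas are proved in Appendix A and the theorems in Appendix B.

## 2 Notations and preliminaries

**Notation.** For an index set $T$, let $B[T]$ and $z[T]$ consist of the blocks of $B$ and $z$ indexed by $T$. The conjugate transpose is $B^*$, and $\|B\|_2$ is the spectral norm. Put
$$\|z\|_{2,1}=\sum_i\|z[i]\|_2,\qquad \|z\|_{2,\infty}=\max_i\|z[i]\|_2,\qquad \|B\|_2^{(L)}=\max_{|T|\le L}\|B[T]\|_2 .$$
A maximum over the empty set is $0$, and a minimum is $+\infty$. Throughout,
$$S=\operatorname{supp}(x),\qquad s=|S|\le K,\qquad \mu=\min_{i\in S}\|x[i]\|_2 .$$

**Definition 2.1** ([5]). The block-restricted isometry constant $\delta_L$ of $A$ is the least $\delta\ge0$ such that
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$
for every block $L$-sparse $z$. The corresponding constant of $\hat A$ is $\hat\delta_L$.

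As in [7, 10], the relative perturbation level $\epsilon_A^{(L)}\geq 0$ satisfies $\|E\|_2^{(L)}\le\epsilon_A^{(L)}\|A\|_2^{(L)}$. We abbreviate
$$\Delta_L=(1+\delta_L)(1+\epsilon_A^{(L)})^2-1,\qquad \Delta=\Delta_{K+1}.\tag{2.1}$$

If $|T|\le L$, the Hermitian matrix $\hat A[T]^*\hat A[T]-I$ has its eigenvalues in $[-\hat\delta_L,\hat\delta_L]$. Therefore
$$\|(\hat A^*\hat Az-z)[T]\|_2\le\hat\delta_L\|z\|_2\qquad\text{whenever }\operatorname{supp}(z)\subseteq T.\tag{2.2}$$

Projecting $e$ orthogonally onto the range of $\hat A[S]$ gives
$$e=\hat Ah+w,\qquad \operatorname{supp}(h)\subseteq S,\qquad \hat A[S]^*w=0.\tag{2.3}$$
Thus $\hat y=\hat A(x+h)+w$. In all results below $\hat A[S]$ is injective, so
$$\Lambda_k=S\quad\Longrightarrow\quad x^k=x+h\ \text{ and }\ r^k=w.\tag{2.4}$$
The least squares step also gives $\hat A[i]^*r^k=0$ for every $i\in\Lambda_k$.

The first lemma is the block form of an estimate in [7].

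**Lemma 2.2.** *For every $L$, we have $\hat\delta_L\le\Delta_L$.*

The second lemma compares the correlations on and off the support.

**Lemma 2.3.** *Let $\hat\delta_{K+1}\le\delta<1/\sqrt{K+1}$ and $\Lambda_k\subsetneq S$. Put*
$$M_k=\max_{i\in S}\|\hat A[i]^*r^k\|_2,\qquad b_k=\max_{j\notin S}\|\hat A[j]^*(r^k-w)\|_2 .$$
*Then*
$$M_k-b_k\ge(1-\sqrt{K+1}\,\delta)\,(\mu-\|h\|_{2,\infty}).\tag{2.5}$$

## 3 Main theoretical results

The noise levels $\epsilon',\epsilon''\ge0$ below are arbitrary. In particular, they may be the total noise parameters $\epsilon'_{A,K,y}$ and $\epsilon''_{A,K,y}$ of [10]. We read the thresholds and stopping levels of that paper in the form in which its Appendix B uses them.

**Theorem 3.1** ([10, Theorem 3.1]). *Suppose that $\|\hat Ax-\hat y\|_2\le\epsilon'$,*
$$\delta_{K+1}<\frac1{\sqrt{K+1}\,(1+\epsilon_A^{(K+1)})^2}+\frac1{(1+\epsilon_A^{(K+1)})^2}-1,\tag{3.1}$$
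*and*
$$\mu>\frac{\epsilon'}{\sqrt{1-\Delta}}+\frac{\sqrt{1+\Delta}\;\epsilon'}{1-\sqrt{K+1}\,\Delta}.\tag{3.2}$$
*Then BOMP with the stopping criterion $\|r^k\|_2\le\epsilon'$ stops after exactly $s\le K$ iterations and returns $S$.*

**Remark 3.2.** Condition (3.1) is equivalent to $\Delta<1/\sqrt{K+1}$. For $\epsilon_A^{(K+1)}=0$ we have $\Delta=\delta_{K+1}$, and (3.2) is the threshold of [8, Theorem 1].

**Theorem 3.3.** *Suppose that $\|\hat A^*(\hat Ax-\hat y)\|_{2,\infty}\le\epsilon''$ and that (3.1) holds. Fix any $\delta\in[\hat\delta_{K+1},\Delta]$, and put*
$$\tau=\Big(1+\frac{\sqrt K\,\delta}{1-\delta}\Big)\epsilon''.$$
*If*
$$\mu>\tau+\frac{\tau}{1-\sqrt{K+1}\,\delta},\tag{3.3}$$
*then BOMP with the stopping criterion $\|\hat A^*r^k\|_{2,\infty}\le\tau$ stops after exactly $s$ iterations and returns $S$.*

**Remark 3.4.** The corresponding hypothesis in [10, Theorem 3.3] is
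$$\mu>\frac{\sqrt K\,\epsilon''}{1-\Delta}+\Big(1+\frac{\sqrt K\,\Delta}{1-\Delta}\Big)\frac{\epsilon''}{1-\sqrt{K+1}\,\Delta}.$$
It implies (3.3), because $\delta\le\Delta$ and $\tau\le\sqrt K\epsilon''/(1-\delta)$. Moreover,
$$\frac{\sqrt K\,\delta}{1-\delta}<\frac{\sqrt K}{\sqrt{K+1}-1}\le1+\sqrt2,$$
so $\tau\le(2+\sqrt2)\epsilon''$ for every $K$. Hence (3.3) is within a factor $2+\sqrt2$ of the worst-case necessary level $2\epsilon''/(1-\sqrt{K+1}\,\delta)$ given for OMP in [15, Theorem 4]. The sufficient level in [15] exceeds the necessary one by a factor of order $\sqrt K$, and the authors ask whether this gap can be bridged.

The next result bounds the error once the support is known. Taking $L=K$ or $L=K+1$ gives the bounds of [10, Theorem 3.5].

**Theorem 3.5.** *Let $L\ge s$ and $\Delta_L<1$, and suppose that $\Lambda_s=S$. Then*
$$\|x^s-x\|_2\le\frac{\|e\|_2}{\sqrt{1-\Delta_L}}\qquad\text{and}\qquad\|x^s-x\|_2\le\frac{\sqrt s\,\|\hat A^*e\|_{2,\infty}}{1-\Delta_L}.$$

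When the total noise vanishes, the condition on the matrix can be adapted to the signal. For $x\ne0$, let
$$g(x)=\max_{\emptyset\ne R\subseteq S}\frac{\|x[R]\|_{2,1}}{\|x[R]\|_2}.$$

**Theorem 3.6** ([10, Theorem 3.7]). *If $\hat y=\hat Ax$ and $\Delta\sqrt{1+g(x)^2}<1$, then BOMP with the stopping criterion $r^k=0$ returns $x$ after exactly $s$ iterations.*

**Remark 3.7.** For $\Delta>0$, the hypothesis can be written $g(x)<\sqrt{1-\Delta^2}/\Delta$, which is condition (3.6) of [10]. Since $g(x)\ge1$, it entails their other assumption, $\Delta<\sqrt2/2$.

## 4 Examples and sharpness

The constant $1/\sqrt{K+1}$ is known to be optimal [11, 14, 16]. An example can be read off from the equality case of our proof.

Take $K+1$ blocks of size one, and let
$$p=K^{-1/2}(1,\dots,1,0)^T,\qquad q=(0,\dots,0,1)^T .$$
Let $H$ be the real Householder reflection that sends $p$ to the unit vector $(\sqrt K\,q-p)/\sqrt{K+1}$. For $0\le\delta<1$, put
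$$\hat A=A=(I+\delta H)^{1/2},\qquad x=\sqrt K\,p,\qquad v=0.$$
Then $\hat\delta_{K+1}=\delta$ and $\mu=1$. From $\hat A^*r^0=x+\delta Hx$ we get
$$M_0=1-\frac{\delta}{\sqrt{K+1}},\qquad b_0=\frac{K\delta}{\sqrt{K+1}},\qquad M_0-b_0=1-\sqrt{K+1}\,\delta .$$
Thus (2.5) is attained. For $\delta\ge1/\sqrt{K+1}$, the first selected index may be wrong, and recovery in $K$ iterations then fails. Replacing $A$ by $A\otimes I_d$, and $x$ by its Kronecker product with a unit vector, gives the same example with blocks of size $d$.

The sharpness asserted in [10, Remark 3.2] should be understood in this sense, as a statement about $\hat\delta_{K+1}$. For a fixed $\epsilon_A^{(K+1)}>0$, condition (3.1) has some slack. To see this, put $\gamma=(1+\delta_{K+1})(\epsilon_A^{(K+1)})^2$. The last term of (A.1) below is positive semidefinite, so for $|T|\le K+1$ the eigenvalues of $\hat A[T]^*\hat A[T]$ lie in $[1-\Delta+\gamma,\,1+\Delta]$. The matrix $\hat A/\sqrt{1+\gamma/2}$ therefore has isometry constant at most
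$$\frac{\Delta-\gamma/2}{1+\gamma/2}<\Delta .$$
A common rescaling of $\hat A$ and $\hat y$ does not change the selected indices. Theorem 3.1, applied to the rescaled matrix with no perturbation, shows that for $e=0$ recovery persists when $\Delta$ equals or slightly exceeds $1/\sqrt{K+1}$.

## 5 Conclusion

The support recovery theorem of [10] follows from the joint error bound (A.2). Bounding its two terms separately leads to the older condition $\hat\delta_{K+1}<1/(\sqrt K+1)$. Keeping them together gives $1/\sqrt{K+1}$, with a margin large enough to handle both selection and stopping. Complex entries and unequal block sizes require no extra argument.

## A Appendix

**Proof of Lemma 2.2.** For $|T|\le L$,
$$\hat A[T]^*\hat A[T]-I=\big(A[T]^*A[T]-I\big)+\big(A[T]^*E[T]+E[T]^*A[T]\big)+E[T]^*E[T].\tag{A.1}$$
We have $\|A[T]\|_2\le\sqrt{1+\delta_L}$ and $\|E[T]\|_2\le\epsilon_A^{(L)}\sqrt{1+\delta_L}$. The three terms thus have norms at most $\delta_L$, $2\epsilon_A^{(L)}(1+\delta_L)$ and $(\epsilon_A^{(L)})^2(1+\delta_L)$. These add up to $\Delta_L$. ∎

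**Proof of Lemma 2.3.** Put
$$t=|S\setminus\Lambda_k|,\qquad u=x+h-x^k,\qquad c=\hat A^*\hat Au.$$
Then $1\le t\le K$, $\operatorname{supp}(u)\subseteq S$ and $r^k=\hat Au+w$. By (2.3), $c[i]=\hat A[i]^*r^k$ for $i\in S$. These blocks vanish for $i\in\Lambda_k$, so $\|c[S]\|_2\le\sqrt t\,M_k$.

Choose $j\notin S$ with $\|c[j]\|_2=b_k$, and let $T=S\cup\{j\}$. (If no index lies outside $S$, then $b_k=0$ and we take $T=S$.) Put $a=\|c[S]-u[S]\|_2$. Since $u$ vanishes outside $S$, (2.2) gives
$$a^2+b_k^2=\|(c-u)[T]\|_2^2\le\delta^2\|u\|_2^2.\tag{A.2}$$
The triangle inequality gives $\sqrt t\,M_k\ge\|c[S]\|_2\ge\|u\|_2-a$. Hence, by Cauchy–Schwarz in $\mathbb R^2$,
$$\sqrt t\,(M_k-b_k)\ge\|u\|_2-(a+\sqrt t\,b_k)\ge\|u\|_2-\sqrt{1+t}\,\sqrt{a^2+b_k^2}\ge(1-\sqrt{K+1}\,\delta)\|u\|_2.\tag{A.3}$$
Finally, $u[i]=x[i]+h[i]$ for the $t$ indices $i\in S\setminus\Lambda_k$, so $\|u\|_2\ge\sqrt t\,(\mu-\|h\|_{2,\infty})$. ∎

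## B Appendix

**Proof of Theorem 3.1.** Put $\delta=\Delta$ and $\tau=\sqrt{1+\delta}\,\epsilon'$. By Lemma 2.2 and (3.1), $\hat\delta_{K+1}\le\delta<1/\sqrt{K+1}$. In particular, $\|\hat A[i]\|_2\le\sqrt{1+\delta}$ for all $i$. The splitting (2.3) is orthogonal, so
$$(1-\delta)\|h\|_2^2+\|w\|_2^2\le\|\hat Ah\|_2^2+\|w\|_2^2=\|e\|_2^2.\tag{B.1}$$
Thus $\|h\|_{2,\infty}\le\epsilon'/\sqrt{1-\delta}$ and $\|w\|_2\le\epsilon'$. Together with (3.2), this gives
$$(1-\sqrt{K+1}\,\delta)(\mu-\|h\|_{2,\infty})>\tau\ge\|\hat A^*w\|_{2,\infty}.\tag{B.2}$$

Suppose that $\Lambda_k\subsetneq S$. Lemma 2.3 and (B.2) yield $M_k>b_k+\tau$, which has two consequences.

- *The algorithm does not stop.* Indeed, $\sqrt{1+\delta}\,\|r^k\|_2\ge M_k>\tau$, so $\|r^k\|_2>\epsilon'$.
- *It selects an index in $S\setminus\Lambda_k$.* For $j\notin S$ we have $\|\hat A[j]^*r^k\|_2\le b_k+\tau<M_k$, while the correlations on $\Lambda_k$ are zero.

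Starting from $\Lambda_0=\emptyset$, the algorithm therefore reaches $\Lambda_s=S$. By (2.4), $\|r^s\|_2=\|w\|_2\le\epsilon'$, and it stops. ∎

**Proof of Theorem 3.3.** By (2.3), $\hat A[S]^*\hat A[S]\,h[S]=\hat A[S]^*e$. Hence
$$(1-\delta)\|h\|_2\le\|\hat A[S]^*e\|_2\le\sqrt s\,\|\hat A^*e\|_{2,\infty}.\tag{B.3}$$
The same splitting gives
$$h+\hat A^*w=\hat A^*e-(\hat A^*\hat Ah-h).$$
By (2.2) with $T=S\cup\{i\}$ and (B.3), the $i$th block of the right side has norm at most $\epsilon''+\delta\|h\|_2\le\tau$. On the left, $h$ vanishes outside $S$ and $\hat A^*w$ vanishes on $S$. So $\|h\|_{2,\infty}\le\tau$ and $\|\hat A^*w\|_{2,\infty}\le\tau$, and (3.3) gives (B.2) with the present $\delta$ and $\tau$.

As before, $M_k>b_k+\tau$ whenever $\Lambda_k\subsetneq S$. Then $\|\hat A^*r^k\|_{2,\infty}\ge M_k>\tau$, so the algorithm continues, and it selects an index in $S\setminus\Lambda_k$. At step $s$ we have $r^s=w$, which meets the stopping criterion. ∎

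**Proof of Theorem 3.5.** By (2.4), $x^s-x=h$. The only property of $\delta$ used in (B.1) and (B.3) is that the eigenvalues of $\hat A[S]^*\hat A[S]$ are at least $1-\delta$. By Lemma 2.2 this holds for $\delta=\Delta_L$, and both bounds follow. ∎

**Proof of Theorem 3.6.** Here $h=0$ and $w=0$. Suppose that $\Lambda_k\subsetneq S$, and keep the notation of Lemma 2.3 and its proof, with $\delta=\Delta$. Inequality (A.2) still holds, since it needs only $\hat\delta_{K+1}\le\delta$. The vector $c$ vanishes on $\Lambda_k$, and $u$ agrees with $x$ on $R=S\setminus\Lambda_k$. Therefore $u\ne0$ and
$$\|u\|_2^2-a\|u\|_2\le\operatorname{Re}(u^*c)\le M_k\|x[R]\|_{2,1}\le g(x)M_k\|u\|_2 .$$
Dividing by $\|u\|_2$ and arguing as in (A.3), we obtain
$$g(x)(M_k-b_k)\ge\|u\|_2-\big(a+g(x)b_k\big)\ge\big(1-\Delta\sqrt{1+g(x)^2}\big)\|u\|_2>0.$$
So $r^k\ne0$, and the next index lies in $S\setminus\Lambda_k$. After $s$ iterations, (2.4) gives $x^s=x$ and $r^s=0$. ∎

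## References

Numbered statements are cited from the arXiv version where one is listed.

[1] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* **51** (2005), 4203–4215.

[2] M. A. Davenport and M. B. Wakin, Analysis of orthogonal matching pursuit using the restricted isometry property, *IEEE Trans. Inform. Theory* **56** (2010), 4395–4401; arXiv:0909.0083.

[3] D. L. Donoho, Compressed sensing, *IEEE Trans. Inform. Theory* **52** (2006), 1289–1306.

[4] Y. C. Eldar, P. Kuppinger and H. Bölcskei, Block-sparse signals: Uncertainty relations and efficient recovery, *IEEE Trans. Signal Process.* **58** (2010), 3042–3054.

[5] Y. C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, *IEEE Trans. Inform. Theory* **55** (2009), 5302–5316.

[6] S. Foucart, Hard thresholding pursuit: An algorithm for compressive sensing, *SIAM J. Numer. Anal.* **49** (2011), 2543–2563.

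[7] M. A. Herman and T. Strohmer, General deviants: An analysis of perturbations in compressed sensing, *IEEE J. Sel. Top. Signal Process.* **4** (2010), 342–349.

[8] H. Li and J. Wen, A new analysis for support recovery with block orthogonal matching pursuit, arXiv:1811.02152 (2018).

[9] C. Liu, Y. Fang and J. Liu, Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit, *IEEE Trans. Signal Process.* **65** (2017), 4511–4524.

[10] C. Liu, F. Zhang, W. Qiu, C. Li and Z. Leng, A perturbation analysis based on group sparse representation with orthogonal matching pursuit, *J. Inverse Ill-Posed Probl.*, published online 2020, doi:10.1515/jiip-2019-0043.

[11] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, arXiv:1501.01708 (2015).

[12] Q. Mo and Y. Shen, A remark on the restricted isometry property in orthogonal matching pursuit, *IEEE Trans. Inform. Theory* **58** (2012), 3654–3656.

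[13] J. Wang and B. Shim, On the recovery limit of sparse signals using orthogonal matching pursuit, *IEEE Trans. Signal Process.* **60** (2012), 4973–4976.

[14] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai and X. Tang, Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit, *Appl. Comput. Harmon. Anal.* **47** (2019), 948–974; arXiv:1605.02894.

[15] J. Wen, Z. Zhou, J. Wang, X. Tang and Q. Mo, A sharp condition for exact support recovery with orthogonal matching pursuit, *IEEE Trans. Signal Process.* **65** (2017), 1370–1382; arXiv:1512.07248.

[16] J. Wen, X. Zhu and D. Li, Improved bounds on the restricted isometry constant for orthogonal matching pursuit, arXiv:1406.4335 (2014).

[17] M. Yang and F. de Hoog, New coherence and RIP analysis for weak orthogonal matching pursuit, arXiv:1405.3354 (2014).
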